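# Relaxed Counting Algorithms for Unrelated Parallel Machines and General 0-1 Programs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A 0-1 program has $n$ variables and $m$ linear inequalities, with both numbers part of the input. If the program has a solution, a rounding theorem finds a 0-1 point that violates each inequality by at most some amount $\Delta$. We ask instead for a number that lies between the number of exact solutions and the number of 0-1 points with violation at most $\Delta$.

We give a randomized polynomial algorithm that computes such a number for every 0-1 program. Here $\Delta$ is $O(\log(m+n))$ times the largest Euclidean norm of a column, or $O(\log^2(m+n))$ times the hereditary discrepancy of the matrix. For packing programs with column sums at most 1 and right-hand sides at most $b$, where $b\ge1$, we give a deterministic algorithm with $\Delta=22\sqrt b$.

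As a consequence, the makespan of the $k$th best schedule on unrelated parallel machines, with $k$ given in binary, can be approximated in polynomial time. We obtain a factor of 23 deterministically, and an additive error $O(p_{\max}\log(m+n))$ with randomization, where $p_{\max}$ is the largest processing time. Any factor below 2 is #P-hard.

## 1. INTRODUCTION

Many integer programs become tractable once their constraints may be slightly violated. The classical example is the scheduling of $n$ jobs on $m$ unrelated machines, where job $j$ takes integer time $p_{ij}>0$ on machine $i$. Lenstra, Shmoys, and Tardos [1987] showed that a fractional schedule can be rounded so that no load grows by more than one processing time. They deduced a 2-approximation algorithm for the makespan, and raised the general question of which integer programs are well approximated by their relaxations.

For finding one solution, this question is now well understood. The best rounding error for a matrix, when integral coordinates must be kept, is its hereditary discrepancy up to a factor of 2 [Lovász, Spencer, and Vesztergombi 1986]. The recent proof of the Komlós conjecture bounds this error by a constant times the largest Euclidean norm of a column [Guo, Fang, and Lu 2026]. These results do not tell us whether an instance has one good solution or exponentially many. We show that a comparable violation makes counting tractable as well.

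We work with the following programs. Variable $x_j$, for $j=1,\dots,n$, takes a value in a finite set $\Omega_j$. Each value $\omega\in\Omega_j$ has a positive integer weight and a vector $a_j(\omega)\in\mathbf Q^d$. Put $S(x)=\sum_j a_j(x_j)$. Given rational vectors $u_i$ and numbers $b_i$, call $x$ *$r$-feasible* if

$$\langle u_i,S(x)\rangle\le b_i+r\qquad\text{for } i=1,\dots,m.$$

The conditions $x_j\in\Omega_j$ are never relaxed. The weight of $x$ is the product of the weights of its values. Let $W$ be the total weight of all $x$, let $P$ be the product distribution proportional to the weights, and let $Z(r)$ be the $P$-probability that $x$ is $r$-feasible. With unit weights, $WZ(r)$ is the number of $r$-feasible points. A *relaxed counting procedure with slack $\Delta$* outputs a number $N$ such that

$$Z(0)\le N\le Z(\Delta).$$

This is the counting analogue of the relaxed decision procedures used by Lenstra, Shmoys, and Tardos. Both probabilities may be exponentially small.

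We present two such procedures. The first is deterministic, applies to packing programs, and has a slack that does not depend on $m$ or $n$. The second is randomized and allows coefficients of either sign. Its slack is logarithmic in the input size when the $u_i$ have norm at most 1 and each variable can move $S$ by at most 1. It follows that every 0-1 program can be counted, in the relaxed sense, with a slack within a factor $O(\log^2(m+n))$ of its hereditary discrepancy. For scheduling, we approximate the makespan at every position in the sorted list of all $m^n$ schedules. At the first position, the guarantees of Lenstra, Shmoys, and Tardos remain better than ours.

Earlier counting algorithms keep the constraints exact and are restricted in other ways. Polynomial algorithms are known for a fixed number of variables [Barvinok 1994], for a fixed number of knapsack constraints [Dyer 2003; Morris and Sinclair 2004], and for bipartite matchings [Jerrum, Sinclair, and Vigoda 2004]. Comparison with volume requires the polytope to contain a large ball [Kannan and Vempala 1997], which excludes 0-1 programs. Counting versions of the local lemma require constraints that are rarely violated relative to the number of their neighbors [Jain, Mizgerd, and Pham 2026]. Pseudorandom generators for polytopes estimate $Z(0)$ with additive error [Harsha, Klivans, and Meka 2012; O'Donnell, Servedio, and Tan 2019], which is uninformative when $Z(0)$ is exponentially small. Akbas and Sra [2026] give a lower bound on the number of signings of small discrepancy, but not an estimate for each instance. We know of no earlier polynomial algorithm with guarantees like ours for arbitrarily many general constraints.

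Our proofs borrow several ideas. Exponential reweighting was used for counting by Linial, Samorodnitsky, and Wigderson [2000] and by Barvinok and Hartigan [2010]. The induction in Section 2 is in the style of Rosenfeld [2020]. It is related to the local lemma distribution [Haeupler, Saha, and Srinivasan 2011] and to rounding under bounded column sums [Harris and Srinivasan 2019]. Section 3 smooths with Gaussian noise, as is done for lattices [Micciancio and Regev 2007], and uses Fourier integrals like those of Hoberg and Rothvoss [2019]. Log-concavity created by such smoothing is studied by Brigati and Pedrotti [2024]. The Markov chain analysis combines spectral independence [Alev and Lau 2020; Anari, Liu, and Oveis Gharan 2020] with a decomposition in the manner of Bauerschmidt and Bodineau [2019]. Guo, Spielman, and Zhang [2026] apply Glauber dynamics to vector balancing.

## 2. A COUNTING THEOREM FOR PACKING PROGRAMS

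Every $Z(r)$ is a multiple of $1/W$. It therefore suffices to compute some real number in $[Z(0),Z(\Delta)]$ to within $1/(4W)$, and then to round to the nearest multiple of $1/W$.

In this section $d=m$ and the constraints are $S_i(x)\le b_i$. We write $a_{ij}(\omega)$ for the $i$th coordinate of $a_j(\omega)$.

**THEOREM 1.** *Suppose that every $a_j(\omega)$ is nonnegative with coordinate sum at most 1, and that $0\le b_i\le s^2$ for all $i$, where $s\ge1$ and $s^2$ is rational. Then a number $N$ with $Z(0)\le N\le Z(22s)$ can be computed in deterministic polynomial time.*

*Proof.* For $y\in\mathbf R^m_+$, let $\Phi(y)=\ln E_P\,e^{\langle y,b-S\rangle}$, and define the product distribution $Q$ by

$$P(x)=e^{\Phi(y)}e^{\langle y,S(x)-b\rangle}Q(x).\tag{1}$$

We first look for $y$ such that

$$E_QS_i\le b_i+3s\ \text{ for all } i,\qquad E_QS_i\ge b_i+s\ \text{ whenever } y_i>0.\tag{2}$$

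The function $\Phi(y)+2s\sum_i y_i$ has $i$th partial derivative $b_i+2s-E_QS_i$, and second derivative $\operatorname{Var}_QS_i\le n/4$ in that direction. Start at $y=0$, where the function is 0, and compute the partial derivatives to within $s/4$. If the $i$th computed value is below $-3s/4$, raise $y_i$ by $1/n$. If it is above $3s/4$ and $y_i>0$, lower $y_i$ by $1/n$. Make one such move at a time, recomputing after each.

Every move lowers the function by at least $1/(4n)$. If a 0-feasible point exists, the function is never below $-\ln W$, so after more than $4n\ln W$ moves we may output 0. Otherwise the process stops, and (2) holds.

Round each $a_{ij}(\omega)$ down to a multiple of $1/n$. Let $\eta_i$ be the $Q$-probability that the rounded sum in row $i$ exceeds $b_i+s$. Then

$$Q(S_i>b_i+2s)\le\eta_i\le Q(S_i>b_i+s),$$

and dynamic programming gives $\eta_i$ to polynomially many bits. We claim that

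$$N=\exp\Big(\Phi(y)-\tfrac18\sum_i\eta_i\Big)$$

lies in the required interval.

*The inequality $Z(0)\le N$.* Let $A$ be the set of 0-feasible points, which we may assume nonempty. The convex distance inequality [Talagrand 1995] states that $E_Q\,e^{\rho(x)^2/4}\le1/Q(A)$, where

$$\rho(x)=\max_{\alpha\ge0,\ |\alpha|\le1}\ \min_{x'\in A}\ \sum_{j:\,x_j\ne x_j'}\alpha_j .$$

Fix $x$, and let $V$ be the set of rows with $S_i(x)>b_i+s$. Put $z_i=(S_i-b_i)/S_i$ for $i\in V$, and $z_i=0$ otherwise. Put $F=\sum_{i\in V}(S_i-b_i)^2/S_i$. Each term of $F$ is at least $s^2/(b_i+s)\ge1/2$.

Take $\alpha_j=\langle z,a_j(x_j)\rangle$. The Cauchy–Schwarz inequality and the bound on coordinate sums give $|\alpha|^2\le\sum_iz_i^2S_i=F$. For $x'\in A$,

$$\sum_{j:\,x_j\ne x'_j}\alpha_j\ge\langle z,S(x)-S(x')\rangle\ge F.$$

Hence $\rho(x)^2\ge F\ge|V|/2$. Jensen's inequality gives $Q(A)\le\exp(-\sum_i\eta_i/8)$, and (1) gives $Z(0)\le e^{\Phi(y)}Q(A)\le N$.

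*The inequality $N\le Z(22s)$.* Let $h_i$ equal 1 up to $b_i+21s$, decrease linearly to 0 at $b_i+22s$, and remain 0 thereafter. For a set $I$ of rows and a set $J$ of variables, put

$$S^J=\sum_{j\in J}a_j(x_j),\qquad H(I,J)=E_Q\prod_{i\in I}h_i(S_i^J).$$

Let $\mu_{I,J}$ be the distribution obtained by reweighting $Q$ with this product. We prove the following by induction on $|J|$, for all $I$ at once.

(a) $H(I,J)>0$, and $\mu_{I,J}(S_i^J>b_i+20s)\le\eta_i/16$ for every row $i$.

(b) For $j\notin J$ and $\omega\in\Omega_j$,
$$E_Q\prod_{i\in I}h_i\big(S_i^J+a_{ij}(\omega)\big)\ge\Big(1-\frac1{8s}\Big)H(I,J).$$

Assume (b) for all proper subsets of $J$. For $B\subseteq J$, adding the variables of $B$ one at a time gives

$$H(I,J\setminus B)\le\Big(1+\frac1{7s}\Big)^{|B|}H(I,J).$$

In particular $H(I,J)>0$, because $H(I,\emptyset)=1$. Since the $h_i$ are nonincreasing, any assignment of values to $B$ has $\mu_{I,J}$-probability at most $(1+1/(7s))^{|B|}$ times its $Q$-probability.

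Fix a row $i$ and $\lambda\ge0$. Let $M(\lambda)=E_Qe^{\lambda S_i}$ and $c_j=E_Q(e^{\lambda a_{ij}}-1)$. Expanding $e^{\lambda S_i^J}=\prod_{j\in J}\big(1+(e^{\lambda a_{ij}}-1)\big)$ into nonnegative terms, we get

$$E_{\mu_{I,J}}e^{\lambda S_i^J}\le\prod_{j\in J}\Big(1+\big(1+\tfrac1{7s}\big)c_j\Big)\le M(\lambda)^{1+1/(7s)}.\tag{3}$$

Put $b'=b_i+6s\le7s^2$. If $S_i$ never exceeds $b'$, then (a) is immediate for this row. Otherwise choose $\lambda$ so that $S_i$ has mean $b'$ when $Q$ is reweighted by $e^{\lambda S_i}$. Under every such reweighting, $S_i$ is a sum of independent variables in $[0,1]$, so its variance is at most its mean. The variance is also the derivative of the mean with respect to $\lambda$. Thus (2) gives

$$\lambda\ge\ln\frac{b'}{b_i+3s}\ge\frac3{7s}.$$

By Chebyshev's inequality, the reweighted probability of $|S_i-b'|<4s$ is at least $1/2$. Hence $\eta_i\ge\frac12M(\lambda)e^{-\lambda(b_i+10s)}$. Also $\ln M(\lambda)\le\lambda b'\le7\lambda s^2$. The right side of (3) is therefore at most $2\eta_ie^{\lambda(b_i+11s)}$. Markov's inequality bounds the probability in (a) by $2e^{-27/7}\eta_i\le\eta_i/16$.

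Applying (a) to $I\setminus\{i\}$, for $i\in I$, gives

$$H(I,J)\ge(1-\eta_i/16)\,H(I\setminus\{i\},J).\tag{4}$$

Adding $a_{ij}(\omega)$ to $S_i^J$ lowers $h_i$ by at most $a_{ij}(\omega)/s$, and lowers it only if $S_i^J>b_i+20s$. By telescoping the product and using (a) and (4), the loss in (b) is at most

$$\sum_{i\in I}\frac{a_{ij}(\omega)}{16s}H(I\setminus\{i\},J)\le\frac{H(I,J)}{15s}.$$

This completes the induction.

Now let $I$ and $J$ contain all rows and all variables, and write $\mu=\mu_{I,J}$. By (4), $H(I,J)\ge\exp(-\sum_i\eta_i/8)$. By (b) and the inequality $H(I,J)\le H(I,J\setminus\{j\})$,

$$\mu(x_j=\omega)\ge\Big(1-\frac1{8s}\Big)Q(x_j=\omega).$$

Together with (2), this shows that $E_\mu S_i\ge b_i$ whenever $y_i>0$. By (1) and Jensen's inequality,

$$Z(22s)\ge E_P\prod_ih_i(S_i)=e^{\Phi(y)}H(I,J)\,E_\mu e^{\langle y,S-b\rangle}\ge e^{\Phi(y)}H(I,J)\ge N.\qquad\square$$

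## 3. A COUNTING THEOREM FOR GENERAL PROGRAMS

We now drop the sign restrictions and the dependence on the right-hand sides. Put $L=m+n+d+\ln W$.

**THEOREM 2 (COUNTING THEOREM).** *Suppose that $|u_i|\le1$ for all $i$, and that each set $\{a_j(\omega):\omega\in\Omega_j\}$ has Euclidean diameter at most 1. There is a randomized polynomial algorithm that, with probability at least $3/4$, outputs a number $N$ with*

$$Z(0)\le N\le Z(C\ln L),$$

*where $C$ is an absolute constant.*

The median of independent runs reduces the failure probability exponentially. The proof also yields a sampling algorithm. We write KL for relative entropy.

**THEOREM 3.** *Under the same assumptions, let $Z(0)>0$ and $0<\delta<1/2$. For some $\Delta=O(\ln(L+1/\delta))$, a randomized algorithm constructs, with probability at least $3/4$, a distribution $\mu$ on the $\Delta$-feasible points such that*

$$\mathrm{KL}(\mu\|P)\le\ln\frac1{Z(0)}+\delta,\qquad \mu(x)\ge e^{-\delta}\frac{P(x)}{Z(\Delta)}\ \text{ for every 0-feasible } x.$$

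*Constructing $\mu$, and sampling from it to within total variation distance $\delta$, take time polynomial in the input size and $1/\delta$.*

With unit weights, the first inequality says that the entropy of $\mu$ is at least the logarithm of the number of exact solutions, minus $\delta$.

The plan is to add Gaussian noise to $S$, count the smoothed solutions with a Markov chain, and then remove the noise. Three lemmas prepare the Markov chain. They are tools, which we prove in full and for which we claim no priority.

Let $\sigma=\lceil\sqrt{50\ln2n}\,\rceil$ and $\tau^2=2\sigma^2$, so that $\tau^2>69$ and $2n\le e^{\tau^2/100}$. We use the Prékopa–Leindler inequality and its consequence that convolutions of log-concave functions are log-concave. We also use the Brascamp–Lieb inequality: a density proportional to $e^{-V}$ on a convex set, with $\nabla^2V\succeq\kappa\,\mathrm{Id}$, satisfies $\operatorname{Var}\phi\le\kappa^{-1}E|\nabla\phi|^2$. See [Brascamp and Lieb 1976] for all three.

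An even log-concave function is largest at the origin. So if $\theta$ has a density proportional to $e^{-\tau^2|\theta|^2/2}$ times an even log-concave function, completing the square gives

$$E\,e^{\langle v,\theta\rangle}\le e^{|v|^2/(2\tau^2)}\qquad\text{for all } v.\tag{5}$$

For vectors $v_1,\dots,v_n$ of norm at most 1, define

$$f(\theta)=e^{-\tau^2|\theta|^2/2}\prod_j\cos\langle\theta,v_j\rangle,\qquad C_k=\{\theta:|\langle\theta,v_j\rangle-\pi k_j|<\pi/2\text{ for all } j\}.$$

The cells $C_k$, for $k\in\mathbf Z^n$, partition $\mathbf R^d$ up to a null set. Put $I=\int_{C_0}f$.

**LEMMA 1.** *If $|u|\le1$, then $\int_{\theta\notin C_0}e^{\langle u,\theta\rangle}|f(\theta)|\,d\theta\le e^{-\tau^2/2}I$.*

*Proof.* Let $F$ be the integrand, and let $\theta_k$ maximize $F$ on a nonempty cell $C_k$. If $\alpha+\beta$ and $\alpha-\beta$ lie in $C_k$, then $\alpha\in C_k$ and $\beta\in C_0$. Each cosine has constant sign on $C_k$, and

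$$\cos(a+b)\cos(a-b)=\cos^2a-\sin^2b\le\cos^2a\,\cos^2b.\tag{6}$$

It follows that $F(\alpha+\beta)F(\alpha-\beta)\le F(\theta_k)^2f(\beta)^2$. The Prékopa–Leindler inequality, applied to $F\mathbf 1_{C_k}$ and its reflection in the origin, yields $\int_{C_k}F\le F(\theta_k)I$.

It remains to sum the values $F(\theta_k)$. Let $\xi$ be a centered Gaussian with covariance $2\tau^{-2}\mathrm{Id}$, and let $B=\{\theta:|\langle\theta,v_j\rangle|\le1/2\text{ for all } j\}$. Then $\Pr(\xi\notin B)\le2ne^{-\tau^2/16}\le1/2$. Since $B$ is symmetric,

$$\Pr(\xi\in\theta_k+B)\ge\tfrac12e^{-\tau^2|\theta_k|^2/4}.$$

An interval of length 1 meets at most two of the intervals between consecutive zeros of the cosine. The suprema of $|\cos|$ on its pieces add up to at most 1. Taking the product over $j$, we see that for every $\xi$,

$$\sum_k\mathbf 1[\xi\in\theta_k+B]\prod_j|\cos\langle\theta_k,v_j\rangle|\le1.$$

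Taking expectations gives $\sum_ke^{-\tau^2|\theta_k|^2/4}\prod_j|\cos\langle\theta_k,v_j\rangle|\le2$. Since $|\theta_k|\ge\pi/2$ for $k\ne0$,

$$\sum_{k\ne0}F(\theta_k)\le2\max_{r\ge\pi/2}e^{r-\tau^2r^2/4}\le e^{-\tau^2/2}.\qquad\square$$

**LEMMA 2.** *Let $R=\sum_j\epsilon_jv_j$, where $\epsilon\in\{-1,1\}^n$ has probability proportional to $e^{-|R|^2/(2\tau^2)}$. For every unit vector $u$ and every $c\in\mathbf R^n$,*

$$E\langle u,R\rangle^2\le\tau^2-\frac{\tau^4}{256(\tau^2+n)},\qquad E\langle c,\epsilon\rangle^2\le\Big(1+\frac6{\tau^2}\Big)|c|^2.$$

*Proof.* As a function of $w$, the sum $\sum_\epsilon e^{-|R+w|^2/(2\tau^2)}$ is a positive multiple of $\int f(\theta)e^{\mathrm i\langle\theta,w\rangle}d\theta$. Differentiating twice at $w=0$ gives

$$E\langle u,R\rangle^2=\tau^2-\tau^4\,\frac{\int\langle\theta,u\rangle^2f}{\int f}.\tag{7}$$

Let $\lambda$ be the probability density $f\mathbf 1_{C_0}/I$, and let $D=\{\theta:|\langle\theta,v_j\rangle|\le\pi/4\text{ for all } j\}$. By (5),

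$$\lambda(D^c)\le2ne^{-\pi^2\tau^2/32}\le e^{-0.29\tau^2}.\tag{8}$$

Put $r^2=1/(8(\tau^2+n))$. For $\theta\in D$, both $\theta\pm ru$ lie in $C_0$, and the identity in (6) gives

$$f(\theta+ru)f(\theta-ru)\ge e^{-\tau^2r^2}(1-2r^2)^nf(\theta)^2\ge\tfrac34f(\theta)^2.$$

Hence $\int\sqrt{\lambda(\theta+ru)\lambda(\theta-ru)}\,d\theta\ge1/2$. Split this integral according to the sign of $\langle\theta,u\rangle$. The Cauchy–Schwarz inequality and the evenness of $\lambda$ bound it by $2\sqrt{\lambda(\langle\theta,u\rangle\ge r)}$. Thus $\int\langle\theta,u\rangle^2\lambda\ge r^2/8$.

By Lemma 1, $\int f\le2I$. Applying that lemma to $u$ and $-u$, we also get

$$\int\langle\theta,u\rangle^2f\ge\Big(\frac{r^2}8-2e^{-\tau^2/2}\Big)I\ge\frac{I}{128(\tau^2+n)}.$$

Substitution in (7) proves the first assertion.

For $j\ne k$, let $f_{jk}$ be $f$ without its $j$th and $k$th cosine factors. The same Fourier representation gives

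$$E\,\epsilon_j\epsilon_k=-\frac{\int\sin\langle\theta,v_j\rangle\sin\langle\theta,v_k\rangle f_{jk}}{\int f}.$$

Lemma 1 and the estimate (8), with the same set $D$, also apply to $f_{jk}$ and its central cell. Therefore

$$\int_{D^c}|f_{jk}|\le e^{-\tau^2/4}\int_Df_{jk}\le2e^{-\tau^2/4}\int_Df.$$

In the same way, $\int f\ge\frac12\int_Df$.

On $D$ the integrand in the numerator equals $t_jt_kf$, where $t_j=\tan\langle\theta,v_j\rangle$. Moreover,

$$-\sum_{j\ne k}c_jc_kt_jt_k\le\sum_jc_j^2t_j^2\le2\sum_jc_j^2\langle\theta,v_j\rangle^2.$$

By (5), $\int_D\langle\theta,v_j\rangle^2f\le\tau^{-2}\int_Df$. Altogether,

$$\sum_{j\ne k}c_jc_kE\,\epsilon_j\epsilon_k\le\big(4\tau^{-2}+4ne^{-\tau^2/4}\big)|c|^2\le6\tau^{-2}|c|^2.\qquad\square$$

Let $G$ be a standard Gaussian vector in $\mathbf R^d$, independent of $x$. The *Glauber chain* of a distribution on $\prod_j\Omega_j$ repeatedly chooses a random variable and resamples it given the others.

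**LEMMA 3.** *Under the assumptions of Theorem 2, let $x$ have any product distribution $P'$. Then $S(x)+\sigma G$ has a log-concave density. Moreover, for every convex set $K$ with nonempty interior, the Glauber chain of*

$$\nu(x)\propto P'(x)\Pr\big(S(x)+\sigma G\in K\big)$$

*has spectral gap $\Omega(n^{-2})$.*

*Proof.* Let $\nu_y(x)\propto P'(x)e^{-|S(x)-y|^2/(2\sigma^2)}$. Draw $x$ and $x'$ independently from $\nu_y$, and condition on all the unordered pairs $\{x_j,x'_j\}$. Record the order of the $j$th pair by a sign $\epsilon_j$, using a fair sign if $x_j=x'_j$. The conditioning fixes both $P'(x)P'(x')$ and $S(x)+S(x')$. So $R=S(x)-S(x')$ has the form and distribution described in Lemma 2. Averaging that lemma over the pairs gives

$$\operatorname{Cov}_{\nu_y}S\preceq(\sigma^2-\kappa\sigma^4)\,\mathrm{Id},\qquad \operatorname{Var}_{\nu_y}\sum_jg_j(x_j)\le(1+\beta)\sum_j\operatorname{Var}_{\nu_y}g_j(x_j)\tag{9}$$

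for arbitrary functions $g_j$, where $\kappa=1/(128(2\sigma^2+n))$ and $\beta=3/\sigma^2$. If $e^{-V}$ is the density of $S+\sigma G$, then

$$\nabla^2V(y)=\sigma^{-2}\mathrm{Id}-\sigma^{-4}\operatorname{Cov}_{\nu_y}S\succeq\kappa\,\mathrm{Id}.$$

This proves the first assertion.

Write $\mathcal E(g)=\sum_jE\operatorname{Var}(g\mid x_{-j})$, where $x_{-j}$ lists the variables other than $x_j$. Let $A_k$ be the least constant such that $\operatorname{Var}g\le A_k\mathcal E(g)$ for all distributions $\nu_y$ in which all but $k$ variables are fixed. This family is closed under fixing further variables, and $A_1\le1$.

Put $g_j=E(g\mid x_j)$. Since $\sum_j\operatorname{Var}g_j=\operatorname{Cov}(g,\sum_jg_j)$, the Cauchy–Schwarz inequality and (9) give $\sum_j\operatorname{Var}g_j\le(1+\beta)\operatorname{Var}g$. Summing over the $k$ free variables, we obtain

$$(k-1-\beta)\operatorname{Var}g\le\sum_jE\operatorname{Var}(g\mid x_j)\le(k-1)A_{k-1}\mathcal E(g).$$

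Hence $A_n\le\prod_{l=1}^{n-1}(1-\beta/l)^{-1}\le e^{2\beta(1+\ln n)}\le2$.

Finally, let $Y=S(x)+\sigma G$, and condition on $Y\in K$. Then $x$ has distribution $\nu$, its distribution given $Y=y$ is $\nu_y$, and $Y$ has density proportional to $e^{-V}$ on $K$. The function $\phi(y)=E_{\nu_y}g$ has gradient $\sigma^{-2}\operatorname{Cov}_{\nu_y}(g,S)$. By (9), $|\nabla\phi|^2\le\sigma^{-2}\operatorname{Var}_{\nu_y}g$. The Brascamp–Lieb inequality now gives

$$\operatorname{Var}_\nu g=E\operatorname{Var}_{\nu_Y}g+\operatorname{Var}\phi(Y)\le2\Big(1+\frac1{\kappa\sigma^2}\Big)E\,\mathcal E_{\nu_Y}(g)\le O(n)\,\mathcal E_\nu(g).$$

The last step holds because conditioning on $Y$ cannot increase an expected conditional variance. The Dirichlet form of the chain is $\mathcal E_\nu/n$, so the gap is $\Omega(n^{-2})$. $\square$

The smoothed count is not itself a valid answer. It can be dominated by very many infeasible points that the noise carries into $K$. We prevent this by reweighting the noise until its conditional mean is nearly zero.

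*Proof of Theorems 2 and 3.* By linear programming, look for a point $y_0$ in the convex hull of the values of $S$ that satisfies all constraints. If there is none, output 0. Otherwise fix $0<\delta<1/2$ and put

$$\Lambda=L+1/\delta\ge5,\qquad \ell=\lceil\sqrt{20\ln\Lambda}\,\rceil,\qquad q=\Lambda^{-9}\ge me^{-\ell^2/2},\qquad\Delta=3\sigma\ell.$$

Let $K=\{y:\langle u_i,y\rangle\le b_i+\sigma\ell\text{ for all } i\}$. For $z\in\mathbf R^d$, define

$$h_z(x)=E\big[e^{\langle z,G\rangle}\mathbf 1(S(x)+\sigma G\in K)\big]=e^{|z|^2/2}\Pr\big(S(x)+\sigma G\in K-\sigma z\big),$$

and put $\Psi(z)=\ln E_Ph_z$. Let $\pi_z$ be the distribution of $(x,G)$ reweighted by the expression in square brackets. Its first marginal is $\mu_z=Ph_ze^{-\Psi(z)}$, and $\nabla\Psi(z)=E_{\pi_z}G$.

*Properties of $\Psi$.* The set $\{g:|\langle u_i,g\rangle|\le\ell\text{ for all } i\}$ is symmetric and has Gaussian measure at least $1-2q$. Since $\cosh\ge1$,

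$$h_z(x)\ge1-2q\ge e^{-\delta/5}\qquad\text{for all } z\text{ and all 0-feasible } x.\tag{10}$$

The function $\Psi$ is convex, being a logarithmic Laplace transform. By Lemma 3, $\Psi(z)-|z|^2/2$ is the logarithm of a convolution of log-concave functions, and so is concave. Thus

$$0\le\Psi(z+w)-\Psi(z)-\langle\nabla\Psi(z),w\rangle\le|w|^2/2.\tag{11}$$

For $z\ne0$, choose $x$ with $\langle z,y_0-S(x)\rangle\ge0$, and note that $|y_0-S(x)|\le n$. Consider the unit ball centered at $(y_0-S(x))/\sigma+2z/|z|$. Every $g$ in this ball satisfies $S(x)+\sigma g\in K$, $\langle z,g\rangle\ge|z|$, and $|g|\le n+3$. The ball has volume at least $(2/\sqrt d)^d$. Hence

$$\Psi(z)\ge|z|-\ln W-(n+3)^2/2-d^2\ge|z|-\Lambda^2.\tag{12}$$

By continuity this holds at $z=0$ as well.

*Evaluating $\Psi$.* Let $|z|\le\Lambda^2+1$. Apart from a known factor, $h_z(x)$ is the Gaussian measure of a polyhedron that contains a known unit ball within distance $n+|z|$ of the origin. So $|\ln h_z(x)|$ is polynomially bounded. Log-concave integration [Lovász and Vempala 2006] approximates $h_z(x)$ to any inverse-polynomial relative error in randomized polynomial time.

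We can therefore simulate polynomially many steps of the Glauber chain of $\mu_z$ with inverse-polynomial total error. By Lemma 3, this samples from $\mu_z$, and also from $\mu_z$ with any set of variables fixed.

As in [Jerrum, Valiant, and Vazirani 1986], fix the variables one at a time, each at its most frequently observed value, and estimate the conditional probabilities of these values. Their product estimates $\mu_z(x)$ for the resulting $x$. The identity $e^{\Psi(z)}=P(x)h_z(x)/\mu_z(x)$ then gives $\Psi(z)$ to any inverse-polynomial additive error. By (11), finite differences give $\nabla\Psi(z)$ to such an error too. We repeat all estimates often enough that they are simultaneously correct with probability at least $9/10$.

*Choosing $z$.* Put $\zeta=\delta/(10\Lambda^2)$, and start at $z=0$, where $\Psi\le0$. Compute a vector $g$ within $\zeta/8$ of $\nabla\Psi(z)$. If $|g|\le\zeta/2$, stop. Otherwise replace $z$ by $z-g$ and repeat.

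By (11), each step lowers $\Psi$ by at least $\zeta^2/16$. By (12), all iterates have $|z|\le\Lambda^2$, and there are polynomially many steps. At the end $|\nabla\Psi(z)|\le\zeta$.

*Removing the noise.* The middle expression in (11) equals $\ln E_{\pi_z}e^{\langle w,G-\nabla\Psi(z)\rangle}$. Hence $\pi_z(\langle u_i,G\rangle<-2\ell)\le e^{-\ell^2/2}$. Under $\pi_z$ we always have $S+\sigma G\in K$, so $x$ is $\Delta$-feasible with probability at least $1-q$.

Let $\mu$ be $\mu_z$ conditioned on this event. Relative entropy cannot increase on passing to a marginal, so

$$\mathrm{KL}(\mu_z\|P)\le\langle z,\nabla\Psi(z)\rangle-\Psi(z)\le\delta/10-\Psi(z)\le2\Lambda^2.$$

Splitting $\mu_z$ according to the event, and bounding the binary entropy by $2\sqrt q$, gives $\mathrm{KL}(\mu_z\|P)\ge(1-q)\mathrm{KL}(\mu\|P)-2\sqrt q$. Also $4q\Lambda^2+4\sqrt q\le\delta/10$. Since $\mu$ is supported on a set of $P$-probability $Z(\Delta)$, we conclude that

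$$-\ln Z(\Delta)\le\mathrm{KL}(\mu\|P)\le\delta/5-\Psi(z).\tag{13}$$

Together with (10), this gives

$$e^{-\delta/5}Z(0)\le e^{\Psi(z)}\le e^{\delta/5}Z(\Delta).\tag{14}$$

The two inequalities of Theorem 3 follow from (10), (13), and (14). Since $\mu$ is within total variation distance $q$ of $\mu_z$, we can sample from it. This proves Theorem 3.

*Removing the factor $e^\delta$.* Take $\delta=1/(5n)$. By (14), we can compute $N_1$ with

$$Z(0)\le N_1\le e^\delta Z(\Delta)\le\Big(1+\frac1{4n}\Big)Z(\Delta).$$

Changing one variable of an $r$-feasible point leaves it $(r+1)$-feasible. The Efron–Stein inequality for the indicator of $r$-feasibility therefore gives

$$Z(r+1)-Z(r)\ge Z(r)(1-Z(r))/n.\tag{15}$$

If $N_1\le3/4$, output $N_1$. In this case $N_1\le Z(\Delta+1)$: this is clear if $Z(\Delta)\ge3/4$, and otherwise it follows from (15).

If $N_1>3/4$, then $Z(\Delta)\ge1/2$. Write $\bar Z=1-Z$. By (15),

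$$\bar Z(r+1)\le\Big(1-\frac1{2n}\Big)\bar Z(r)\qquad\text{for } r\ge\Delta.$$

Round each number $\langle u_i,a_j(\omega)\rangle$ down to a multiple of $1/n$, and let $B_i$ be the event that the rounded sum in row $i$ exceeds $b_i+\Delta+1$. The probability of $\bigcup_iB_i$ lies between $\bar Z(\Delta+2)$ and $\bar Z(\Delta+1)$.

Dynamic programming computes $P(B_i)$ and samples from $P$ given $B_i$. So the union estimator of Karp, Luby, and Madras [1989] approximates the probability of the union with relative error at most $1/(2n)$, with failure probability at most $1/10$. The estimate lies between $\bar Z(\Delta+3)$ and $\bar Z(\Delta)$, and we output 1 minus the estimate.

In both cases the output lies between $Z(0)$ and $Z(\Delta+3)$, and $\Delta+3=O(\ln L)$. $\square$

## 4. APPROXIMATION ALGORITHMS

We first apply the counting theorem to a 0-1 program $Ax\le b$. The *hereditary discrepancy* $\operatorname{herdisc}A$ is the least $h$ such that every set of columns of $A$ has a signed sum with all coordinates in $[-h,h]$.

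**COROLLARY 1.** *Let $A\in\mathbf Q^{m\times n}$ and $b\in\mathbf Q^m$, and let $\gamma$ be the largest Euclidean norm of a column of $A$. A randomized polynomial algorithm finds, with probability at least $3/4$, an integer $N$ such that*

$$\big|\{x\in\{0,1\}^n:Ax\le b\}\big|\le N\le\big|\{x\in\{0,1\}^n:Ax\le b+\Delta\mathbf 1\}\big|.$$

*One may take $\Delta=O(\gamma\log(m+n))$, or $\Delta=O(\operatorname{herdisc}A\cdot\log^2(m+n))$.*

*Proof.* Suppose that $A=UV$, where the rows of $U$ have norm at most $\alpha$, the columns of $V$ have norm at most $\beta$, and the inner dimension is $O(m+n)$. Let $a_j(0)=0$, let $a_j(1)$ be column $j$ of $V/\beta$, and let $u_i$ be row $i$ of $U/\alpha$. Theorem 2, with right-hand side $b/(\alpha\beta)$, gives $\Delta=O(\alpha\beta\log(m+n))$. Taking $U$ to be the identity proves the first bound.

The least possible value of $\alpha\beta$ is the factorization norm $\gamma_2(A)$. It is given by a semidefinite program, and satisfies $\gamma_2(A)=O(\log 2m)\operatorname{herdisc}A$ [Matoušek, Nikolov, and Talwar 2020]. Solving the program approximately gives rational matrices $U'$ and $V'$ such that the columns of $V'$ have norm at most 1, and the rows of both $U'$ and $E=A-U'V'$ have norm $O(\gamma_2(A))$. Append $E$ to the right of $U'$ and an identity matrix below $V'$. This is an exact factorization, and it proves the second bound. $\square$

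For example, every totally unimodular 0-1 program admits slack $O(\log^2(m+n))$. Subhypergraphs of a given $k$-uniform hypergraph with prescribed degrees can be counted with slack $O(\sqrt k\log(m+n))$ in each degree.

We now return to unrelated machines. Sort all $m^n$ schedules by makespan, and let $T_k$ be the makespan of the $k$th. Thus $T_1$ is the optimum. Let $\#(T)$ be the number of schedules with makespan at most $T$.

**LEMMA 4.** *Suppose that for every positive integer $T$ we can compute $N(T)$ with $\#(T)\le N(T)\le\#(g(T))$. Then for $1\le k\le m^n$, polynomially many such computations find $T$ with $T\le T_k\le g(T)$.*

*Proof.* Put $N(0)=0$, and note that $N(np_{\max})=m^n$. Binary search finds $T$ with $N(T-1)<k\le N(T)$; this does not require $N$ to be monotone. Then $\#(T-1)<k\le\#(g(T))$. $\square$

Given $T$, put $t=\min(T,p_{\max})$ and $\Omega_j=\{i:p_{ij}\le T\}$, with unit weights. If some $\Omega_j$ is empty, put $N(T)=0$. Otherwise let $a_j(i)$ be $p_{ij}/t$ times the $i$th unit vector, and let $b_i=T/t$. Theorem 1 applies with $s=\sqrt{T/t}$, and Theorem 2 applies after all data are halved. Multiplying either output by $W$ gives a procedure of the kind required in Lemma 4. This establishes the next theorem.

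**THEOREM 4.** *Given an instance with unrelated machines and an integer $1\le k\le m^n$ in binary, a deterministic polynomial algorithm finds $T$ such that*

$$T\le T_k\le T+22\sqrt{T\min(T,p_{\max})}\le23\,T.$$

*A randomized polynomial algorithm finds, with probability at least $3/4$, a value $T$ such that*

$$T\le T_k\le T+O\big(\min(T,p_{\max})\log(m+n)\big).$$

## 5. LIMITS TO APPROXIMATION

Some slack is unavoidable. This is so even when all $p_{ij}\in\{1,2\}$, a case in which $T_1$ can be computed exactly [Lenstra, Shmoys, and Tardos 1987].

**THEOREM 5.** *For every $1\le\rho<2$, finding $T$ with $T\le T_k\le\rho T$ is #P-hard under Turing reductions, even if all $p_{ij}\in\{1,2\}$.*

*Proof.* Given a square 0-1 matrix, let $p_{ij}=1$ where the matrix has a 1, and let $p_{ij}=2$ elsewhere. Then $\#(1)$ is the permanent. If $T_k=1$, the output is at most 1. If $T_k\ge2$, the output exceeds 1. Binary search on $k$ therefore computes the permanent, which is #P-hard [Valiant 1979]. $\square$

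We have not closed the gap between 2 and 23. Nor do we know whether the logarithmic slack in Theorem 2 can be replaced by a constant. That would be a counting version of the Komlós bound, and it would give additive error $O(p_{\max})$ for every $T_k$.

## 6. A FIXED NUMBER OF MACHINES

Lenstra, Shmoys, and Tardos asked for a fully polynomial approximation scheme for fixed $m$ whose space is polynomial in $m$, $\log(1/\epsilon)$, and the input size. Relaxed counting gives one, by a direct use of the space-saving method of Lokshtanov and Nederlof [2010]. We record the short argument.

**THEOREM 6.** *For $0<\epsilon\le1$, a value $T$ with $T\le T_k\le(1+\epsilon)T$ can be found in time $(2n/\epsilon)^{O(m)}$ times a polynomial in the input size, and in space polynomial in the input size and $\log(1/\epsilon)$. For $k=1$, a schedule with makespan at most $(1+\epsilon)T$ can be found within the same bounds.*

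*Proof.* Put $q_{ij}=\lfloor np_{ij}/(\epsilon T)\rfloor$ for the pairs with $p_{ij}\le T$, and put $B=\lfloor n/\epsilon\rfloor$. Let $N(T)$ count the schedules that use only these pairs and have rounded loads at most $B$. Then $\#(T)\le N(T)\le\#((1+\epsilon)T)$. With $D=nB+1$,

$$N(T)=D^{-m}\sum_{z}\ \sum_{l\in\{0,\dots,B\}^m}\ \prod_iz_i^{-l_i}\ \prod_j\ \sum_{i:\,p_{ij}\le T}z_i^{q_{ij}},$$

where each $z_i$ ranges over the $D$th roots of unity. Add the terms one at a time and round to an integer. A number of bits polynomial in $m$, $n$, and $\log(1/\epsilon)$ suffices. Now apply Lemma 4. For $k=1$, fix the jobs one at a time so that the count stays positive. $\square$
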